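# A SHORT PROOF OF SIEVE BOOTSTRAP VALIDITY FOR KERNEL TREND SMOOTHERS

Claude

*Autonomous unpublished manuscript*

Bühlmann (1998) showed that the autoregressive sieve bootstrap with an oversmoothed pilot estimate consistently estimates the distribution, bias included, of a kernel trend smoother at an interior point. We give a short, self-contained proof under his assumptions: a twice continuously differentiable trend, causal AR(∞) noise with i.i.d. innovations having four moments, and his conditions on the coefficients, kernel, bandwidths and autoregressive order.

One comparison of prediction errors controls the fitted autoregression. Parseval's identity then reduces the smoother and its bootstrap version to sums of independent variables. A brief supplement yields his functional limit theorem within a neighborhood of the size of the bandwidth.

## 1. Introduction.

Suppose that we observe

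$$Y_t=m(t/n)+Z_t,\qquad t=1,\dots,n, \tag{1.1}$$

where $m$ is a smooth trend and $(Z_t)_{t\in\mathbb Z}$ is centered stationary noise. A confidence interval for $m(x)$ based on a kernel smoother must account for the smoothing bias and for the dependence in the noise. The sieve bootstrap of Bühlmann (1998) accounts for both, as his main result, Theorem 3.1, shows. Our purpose is to simplify the proof of that theorem.

The original argument passes through several substantial results. Sample autocovariances are bounded uniformly by a theorem of Hannan and Kavalieris (1986). The fitted coefficients are compared with the best finite predictor, using a bound for inverse Toeplitz matrices from An, Chen and Hannan (1982). That predictor is compared with the true coefficients by the inequality of Baxter (1962). The fitted polynomial is inverted in a weighted $\ell^1$ space, following the extension of Wiener's theorem in Bühlmann (1995). Finally, the resulting moving average is truncated and split into blocks, as in Bühlmann (1997).

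Baxter's inequality and a weighted Wiener lemma also underlie the general stationary theory of Kreiss, Paparoditis and Politis (2011). Later results on trends concern local linear estimates of time-varying coefficients [Friedrich and Lin (2024)] and a wild bootstrap [Friedrich, Smeekes and Urbain (2020)].

The proof below needs none of these results, for two reasons.

*Reason 1.* The Yule–Walker estimate minimizes an empirical prediction error, so it does at least as well on the sample as the truncated true coefficients. At order $p$, the empirical and true prediction errors agree up to a factor $1+o_P(p^{-1})$. This already gives consistency of the fitted coefficients in $\ell^1$. No inverse matrix is estimated, and the best finite predictor never appears.

*Reason 2.* Kernel weights concentrate at frequency zero. Once the fitted transfer function converges uniformly, at whatever rate, Parseval's identity lets us replace the noise by a constant multiple of its innovations. Bounds for the fitted moving average coefficients, truncation and blocking are then unnecessary.

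The only limit theorems used for the main result are the weak law of large numbers and Lindeberg's theorem, both for independent variables.

The individual devices have precedents; our contribution is to combine them into a complete short proof. Comparing an empirical minimizer with a fixed competitor is standard in least squares theory. Euclidean norms and spectral bounds for long autoregressions go back to Berk (1974), and the decomposition of the prediction error is used by Shibata (1980). The replacement of a linear process by its innovations is the method of Phillips and Solo (1992), which Park (2002) applied to sieve bootstrap partial sums; for weighted sums, compare Robinson (1997) and Abadir, Distaso, Giraitis and Koul (2014). Matching residuals with true errors in mean square follows Freedman (1981). Oversmoothing comes from Härdle and Marron (1991). Our double convolution formula for the bias and our tightness argument are adapted from Bühlmann (1998).

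Section 2 recalls the resampling scheme, Section 3 states the theorems and Section 4 proves them. Bühlmann's results on skewness and second order accuracy are not considered.

## 2. The model and the bootstrap scheme.

The noise in (1.1) satisfies

$$\sum_{j=0}^\infty\phi_jZ_{t-j}=\varepsilon_t,\qquad \phi_0=1,\quad t\in\mathbb Z, \tag{2.1}$$

with i.i.d. centered innovations $\varepsilon_t$. The trend is estimated by

$$\hat m(x)=(nh)^{-1}\sum_{t=1}^nK\Big(\frac{x-t/n}{h}\Big)Y_t. \tag{2.2}$$

The pilot estimate $\tilde m$ is given by the same formula with a bandwidth $\tilde h$. Fix $0<\delta<1/2$ and an order $p=p(n)$, and put

$$I=\{[\delta n]+1,\dots,[(1-\delta)n]\},\qquad N=|I|,\qquad J=\{t\in I:\ t-p\in I\}.$$

*Step 1.* Detrend away from the boundary: $\hat Z_t=Y_t-\tilde m(t/n)$ for $t\in I$.

*Step 2.* Let $\hat R(k)=N^{-1}\sum_{t:\,t,\,t+k\in I}\hat Z_t\hat Z_{t+k}$. With $\hat\phi_0=1$, solve the Yule–Walker equations

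$$\sum_{j=0}^p\hat\phi_j\hat R(i-j)=0,\qquad i=1,\dots,p. \tag{2.3}$$

For $t\in J$ put $\hat\varepsilon_t=\sum_{j=0}^p\hat\phi_j\hat Z_{t-j}$, and subtract the average over $J$ to obtain $\tilde\varepsilon_t$.

*Step 3.* Draw $\varepsilon_t^*$, $t\in\mathbb Z$, independently from the empirical distribution of $(\tilde\varepsilon_t)_{t\in J}$.

*Step 4.* Let $(Z_t^*)$ be the stationary solution of $\sum_{j=0}^p\hat\phi_jZ^*_{t-j}=\varepsilon_t^*$. Compute $\hat m^*$ by applying (2.2) to $Y_t^*=\tilde m(t/n)+Z_t^*$, $t=1,\dots,n$.

The proofs will show that, with probability tending to one, (2.3) has a unique solution and the fitted autoregression is causal. The definitions outside this event do not matter. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data.

## 3. Validity for kernel smoothers.

We use the assumptions of Bühlmann (1998), with his labels.

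**(A1)** Equation (2.1) holds, $\mathbb E\varepsilon_0^4<\infty$ and $\sigma^2=\mathbb E\varepsilon_0^2>0$.

**(A2)** $\sum_j j|\phi_j|<\infty$, and $\Phi(z)=\sum_j\phi_jz^j$ satisfies $\inf_{|z|\le1}|\Phi(z)|>0$.

**(A3)** $p\to\infty$ and $p=o\big(\min\{(n/\log n)^{1/4},(n\tilde h)^{1/4},\tilde h^{-1}\}\big)$.

**(K)** On $(0,1)$, the functions $m,m',m''$ are continuous and bounded. The kernel $K$ is a symmetric $C^2$ probability density with compact support. The bandwidths satisfy $h\sim c_0n^{-1/5}$ for some $c_0>0$, and $\tilde hn^{1/5}\to\infty$.

Set $\Psi=1/\Phi$ and $C_K=\frac12\int u^2K(u)\,du$, and define

$$B_{as}(x)=c_0^{5/2}C_K\,m''(x),\qquad \sigma_{as}^2=\sigma^2\Psi(1)^2\int K^2.$$

Here $\sigma^2\Psi(1)^2=2\pi f_Z(0)$, with $f_Z$ the spectral density of the noise.

**Theorem 3.1** [Bühlmann (1998)]. *Under (A1)–(A3) and (K), for each $0<x<1$,*

$$(nh)^{1/2}\big(\hat m(x)-m(x)\big)\to_d\mathcal N\big(B_{as}(x),\sigma^2_{as}\big)$$

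*and*

$$\sup_{u\in\mathbb R}\Big|\mathbb P^*\big[(nh)^{1/2}(\hat m^*(x)-\tilde m(x))\le u\big]-\mathbb P\big[(nh)^{1/2}(\hat m(x)-m(x))\le u\big]\Big|=o_P(1).$$

**Remark 3.1.** The condition $\sigma^2>0$ appears in the original as $\sigma_{as}^2>0$, in its formula (3.5). The inequality $B_{as}(x)\ge0$ printed there should be disregarded, since $B_{as}(x)$ has the sign of $m''(x)$.

### 3.1. Neighborhoods of bandwidth size.

Simultaneous confidence bands rest on the following functional version.

**Theorem 3.2** [Bühlmann (1998)]. *Assume (A1)–(A3) and (K), and fix $0<x<1$. The process*

$$(nh)^{1/2}(\hat m-m)(x+uh)-B_{as}(x),\qquad -1\le u\le1,$$

*converges weakly in $C[-1,1]$ to the centered Gaussian process with covariance*

$$(u,v)\mapsto 2\pi f_Z(0)\int K(s+u)K(s+v)\,ds.$$

*With $\hat m^*-\tilde m$ in place of $\hat m-m$, the conditional law converges weakly to the same limit, in probability.*

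## 4. Proofs.

Assumptions (A1)–(A3) and (K) are in force throughout. We write $\lambda=nh$, and $c,C$ denote positive constants that do not depend on $n$. From (A3) and (K),

$$\tilde h^2+(n\tilde h)^{-1/2}=o(p^{-2}),\qquad n^{-1/2}=o(p^{-2}),\qquad h=o(\tilde h). \tag{4.1}$$

We begin with three elementary facts.

First, $\Psi'=-\Phi'/\Phi^2$ is bounded on the unit disc by (A2). Hence $\Psi(z)=\sum_j\psi_jz^j$ is Lipschitz there, and $\sum_j j^2\psi_j^2<\infty$ by Parseval's identity. The Cauchy–Schwarz inequality gives $\sum_j|\psi_j|<\infty$, so (2.1) can be inverted to $Z_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$.

Second, let $X_t=\sum_{j\ge0}\eta_j\xi_{t-j}$, where the real coefficients $\eta_j$ are absolutely summable and the $\xi_t$ are i.i.d. and centered with finite variance. We call $H(z)=\sum_j\eta_jz^j$ the transfer function of $X$. For a real sequence $a\in\ell^1(\mathbb Z)$, Parseval's identity gives

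$$\mathbb E\Big(\sum_ta_tX_t\Big)^2=\mathbb E\xi_0^2\oint\Big|\sum_ta_tz^{-t}\Big|^2|H(z)|^2, \tag{4.2}$$

where $\oint$ is the average over $|z|=1$. Since $|\Psi|$ is bounded away from zero and infinity,

$$c\|a\|_2^2\le\mathbb E\Big(\sum_ta_tZ_t\Big)^2\le C\|a\|_2^2. \tag{4.3}$$

Third, let $G$ be Lipschitz with compact support. Comparing sum and integral on cells of length $1/r$ gives, for $r\ge1$ and $v\in\mathbb R$,

$$r^{-1}\sum_{t\in\mathbb Z}G(v-t/r)=\int G+O(r^{-1}). \tag{4.4}$$

The implied constant depends only on the Lipschitz constant and the diameter of the support.

Our first lemma deals with the trend. Put

$$S_bg(y)=(nb)^{-1}\sum_{t=1}^nK\Big(\frac{y-t/n}{b}\Big)g(t/n).$$

The scaled biases of $\hat m$ and $\hat m^*$ are the functions

$$\beta_n=\lambda^{1/2}(S_hm-m),\qquad \beta_n^*=\lambda^{1/2}(S_h\tilde m-\tilde m).$$

**Lemma 4.1.** (i) *The detrending error $D=\big(N^{-1}\sum_{t\in I}(\hat Z_t-Z_t)^2\big)^{1/2}$ is $o_P(p^{-2})$.*

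(ii) *For $0<x<1$, $\beta_n(x)=B_{as}(x)+o(1)$ and $\beta_n^*(x)=B_{as}(x)+o_P(1)$.*

**Proof.** The estimates in this proof are uniform on compact subsets of $(0,1)$. On such a set, no kernel window reaches the boundary once $n$ is large.

Let $T_bg(y)=\int K(u)g(y-bu)\,du$ and $\bar m=T_{\tilde h}m$. Both $m$ and $\bar m$ are bounded and Lipschitz, uniformly in $n$. For $b\in\{h,\tilde h\}$ and $g\in\{m,\bar m\}$ we have

$$S_bg=T_bg+O\big((nb)^{-1}\big),\qquad T_bm-m=b^2\big(C_Km''+o(1)\big). \tag{4.5}$$

The first relation is (4.4) with $G(u)=K(u)g(y-bu)$. The second follows from Taylor's formula and the symmetry of $K$.

Put $U=\tilde m-\bar m$. By (4.5),

$$U=V+O\big((n\tilde h)^{-1}\big),\qquad V(y)=(n\tilde h)^{-1}\sum_tK\Big(\frac{y-t/n}{\tilde h}\Big)Z_t, \tag{4.6}$$

with a deterministic error term. The sum $V(y)$ has $O(n\tilde h)$ nonzero weights, each of size $O((n\tilde h)^{-1})$. By (4.3), both $\mathbb EV(y)^2$ and $\mathbb EU(y)^2$ are $O((n\tilde h)^{-1})$. Since $Z_t-\hat Z_t=(\bar m-m+U)(t/n)$, we obtain $\mathbb ED^2=O(\tilde h^4+(n\tilde h)^{-1})$. Now (i) follows from (4.1).

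The convolutions $T_h$ and $T_{\tilde h}$ commute, so

$$S_h\tilde m-\tilde m=T_{\tilde h}(T_hm-m)+O(\lambda^{-1})+(S_hU-U).$$

Moreover $\lambda^{1/2}h^2\to c_0^{5/2}$ and $T_{\tilde h}m''\to m''$. Thus (4.5) yields, with deterministic $o(1)$ terms,

$$\beta_n=B_{as}+o(1),\qquad \beta_n^*=B_{as}+o(1)+\lambda^{1/2}(S_hU-U). \tag{4.7}$$

The weights of $S_h$ are nonnegative and have bounded sum. At $x$, the last term therefore has mean absolute value $O((h/\tilde h)^{1/2})=o(1)$, which proves (ii). ∎

The next lemma is the main step. Set $\hat\phi_j=0$ for $j>p$, and let $\phi^{(p)}=(\phi_0,\dots,\phi_p,0,\dots)$. By (A2), $\|\phi^{(p)}-\phi\|_1=o(p^{-1})$.

**Lemma 4.2.** *With probability tending to one, (2.3) has a unique solution, and $\|\hat\phi-\phi\|_1=o_P(1)$.*

**Proof.** Let $R(k)=\mathbb EZ_0Z_k$, and define $R_n(k)$ like $\hat R(k)$, with $Z$ in place of $\hat Z$. By the Cauchy–Schwarz inequality and Lemma 4.1(i),

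$$\max_k|\hat R(k)-R_n(k)|\le2DR_n(0)^{1/2}+D^2=o_P(p^{-2}).$$

For fixed integers $i,j$, the products $\varepsilon_{t-i}\varepsilon_{t-j}$, $t\in\mathbb Z$, are uncorrelated and have variance at most $\mathbb E\varepsilon_0^4$. Expand $Z$ in the innovations and apply Minkowski's inequality. This bounds the standard deviation of every $R_n(k)$ by $\|\psi\|_1^2(\mathbb E\varepsilon_0^4/N)^{1/2}$. For $|k|\le p$, its bias is at most $pR(0)/N$. Both bounds are $o(p^{-2})$ by (4.1), whence

$$\Delta:=\sum_{|k|\le p}|\hat R(k)-R(k)|=o_P(p^{-1}).$$

Consider the true and empirical prediction errors

$$Q(a)=\sum_{i,j\ge0}a_ia_jR(i-j),\qquad \hat Q(a)=\sum_{i,j=0}^pa_ia_j\hat R(i-j).$$

For a fixed $a\in\ell^1$, $Q(a)$ is the variance of $\sum_{j\ge0}a_jZ_{-j}$. If $a_0=1$, this variable is the sum of the independent terms $\varepsilon_0$ and $\sum_{j\ge1}(a_j-\phi_j)Z_{-j}$. Therefore

$$Q(a)=\sigma^2+Q(a-\phi)\qquad\text{whenever }a_0=1. \tag{4.8}$$

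In particular, $Q(\phi^{(p)})=\sigma^2+o(p^{-2})$.

For all $a$ supported on $\{0,\dots,p\}$, the Cauchy–Schwarz inequality at each lag and (4.3) give

$$|\hat Q(a)-Q(a)|\le\Delta\|a\|_2^2\le\theta\,Q(a),\qquad \theta:=\Delta/c=o_P(p^{-1}).$$

On the event $\theta<1$, the form $\hat Q$ is thus positive definite. Equations (2.3) are the first order conditions for minimizing it subject to $a_0=1$. Hence $\hat\phi$ is the unique minimizer, and

$$(1-\theta)Q(\hat\phi)\le\hat Q(\hat\phi)\le\hat Q(\phi^{(p)})\le(1+\theta)Q(\phi^{(p)}).$$

Together with (4.3) and (4.8), this gives

$$c\|\hat\phi-\phi\|_2^2\le Q(\hat\phi)-\sigma^2\le\frac{1+\theta}{1-\theta}\big(\sigma^2+o(p^{-2})\big)-\sigma^2=o_P(p^{-1}).$$

Finally, $\|\hat\phi-\phi\|_1\le p^{1/2}\|\hat\phi-\phi\|_2+\|\phi^{(p)}-\phi\|_1=o_P(1)$. ∎

**Lemma 4.3.** *The bootstrap innovations satisfy*

$$\mathbb E^*(\varepsilon_0^*)^2=\sigma^2+o_P(1),\qquad \mathbb E^*\big[(\varepsilon_0^*)^2\mathbf 1\{|\varepsilon_0^*|>\lambda^{1/4}\}\big]=o_P(1).$$

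**Proof.** Write $\|u\|_J^2=|J|^{-1}\sum_{t\in J}u_t^2$, and note that $|J|\sim N$. For $t\in J$,

$$\hat\varepsilon_t-\varepsilon_t=\sum_{j=0}^p\hat\phi_j(\hat Z_{t-j}-Z_{t-j})+\sum_{j=0}^p(\hat\phi_j-\phi_j)Z_{t-j}-\sum_{j>p}\phi_jZ_{t-j}.$$

By the triangle inequality, the first two sums together have $\|\cdot\|_J$ norm at most

$$(N/|J|)^{1/2}\big(\|\hat\phi\|_1D+\|\hat\phi-\phi\|_1R_n(0)^{1/2}\big)=o_P(1).$$

The third sum has second moment $Q(\phi^{(p)}-\phi)\to0$. Hence $\|\hat\varepsilon-\varepsilon\|_J=o_P(1)$.

By the law of large numbers, the average of $\varepsilon_t$ over $J$ is $o_P(1)$, and therefore so is that of $\hat\varepsilon_t$. It follows that $\|\tilde\varepsilon-\varepsilon\|_J=o_P(1)$. This proves the first claim, because $\mathbb E^*(\varepsilon_0^*)^2=\|\tilde\varepsilon\|_J^2$ and $\|\varepsilon\|_J^2=\sigma^2+o_P(1)$.

For the second claim, distinguish the cases $|v|<|u|/2$ and $|v|\ge|u|/2$ to see that

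$$u^2\mathbf 1\{|u|>\lambda^{1/4}\}\le4(u-v)^2+4v^2\mathbf 1\{|v|>\lambda^{1/4}/2\}.$$

Take $u=\tilde\varepsilon_t$ and $v=\varepsilon_t$, and average over $J$. The first term on the right becomes $o_P(1)$, and the expectation of the second tends to zero. ∎

The last lemma serves both the original and the bootstrap series.

**Lemma 4.4.** *For each $n$, let $X$ be a process as in (4.2), with a nonrandom transfer function $H_n$ and with innovations $\xi_t$ whose law may depend on $n$. Suppose that*

$$\sup_{|z|=1}|H_n(z)-\Psi(z)|\to0,\qquad \mathbb E\xi_0^2\to\sigma^2,\qquad \mathbb E\big[\xi_0^2\mathbf 1\{|\xi_0|>\lambda^{1/4}\}\big]\to0. \tag{4.9}$$

*Let $G$ be Lipschitz with compact support, and let $w_t=\lambda^{-1/2}G((x-t/n)/h)$. Then*

$$\sum_{t\in\mathbb Z}w_tX_t\to_d\mathcal N\Big(0,\ \sigma^2\Psi(1)^2\int G^2\Big).$$

*The same implication holds along any subsequence.*

**Proof.** Only $O(\lambda)$ weights are nonzero. By (4.4) applied to $G^2$, and by the Lipschitz property,

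$$\|w\|_2^2\to\int G^2,\qquad \max_t|w_t|=O(\lambda^{-1/2}),\qquad \sum_t(w_t-w_{t-1})^2=O(\lambda^{-2}).$$

For fixed $\gamma>0$ and large $n$, $|w_t\xi_t|>\gamma$ forces $|\xi_t|>\lambda^{1/4}$. So (4.9) gives Lindeberg's condition, and $\Psi(1)\sum_tw_t\xi_t$ has the asserted limit.

The process $X_t-\Psi(1)\xi_t$ has transfer function $H_n-\Psi(1)$. Since $\Psi$ is Lipschitz,

$$|H_n(z)-\Psi(1)|^2\le o(1)+C|1-z|^2$$

uniformly on $|z|=1$. By (4.2) and Parseval's identity,

$$\mathbb E\Big(\sum_tw_t\big(X_t-\Psi(1)\xi_t\big)\Big)^2\le o(1)\|w\|_2^2+C\sum_t(w_t-w_{t-1})^2\to0.\qquad∎$$

**Proof of Theorem 3.1.** Take $G=K$. For large $n$, the weights $w_t$ vanish outside $\{1,\dots,n\}$, and

$$\begin{aligned}\lambda^{1/2}\big(\hat m(x)-m(x)\big)&=\beta_n(x)+\sum_tw_tZ_t,\\ \lambda^{1/2}\big(\hat m^*(x)-\tilde m(x)\big)&=\beta_n^*(x)+\sum_tw_tZ_t^*.\end{aligned} \tag{4.10}$$

The first assertion follows from Lemma 4.1(ii) and Lemma 4.4, with $H_n=\Psi$ and $\xi_t=\varepsilon_t$.

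Given any subsequence, choose a further one along which the convergences in Lemmas 4.1(ii), 4.2 and 4.3 hold almost surely. Fix a realization of the data for which they hold. The polynomial $\hat\Phi(z)=\sum_j\hat\phi_jz^j$ then satisfies

$$\sup_{|z|\le1}|\hat\Phi(z)-\Phi(z)|\le\|\hat\phi-\phi\|_1\to0.$$

By (A2), $\hat\Phi$ eventually has no zero in the closed unit disc. Thus $Z^*$ is causal, with absolutely summable coefficients, and its transfer function $1/\hat\Phi$ converges uniformly to $\Psi$. Together with Lemma 4.3, this verifies (4.9) under $\mathbb P^*$.

By Lemma 4.4, the second line of (4.10) also converges in distribution to $\mathcal N(B_{as}(x),\sigma_{as}^2)$. The limit distribution function is continuous, so both distribution functions converge to it uniformly. We have shown that every subsequence has a further one along which the supremum in the theorem tends to zero almost surely. Hence the supremum is $o_P(1)$. ∎

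**Proof of Theorem 3.2.** We use (4.10) at the points $x+uh$, $|u|\le1$, and treat the bias terms first.

Let $K$ vanish outside $[-\kappa,\kappa]$, and put $\Lambda=\{y:|y-x|\le(\kappa+1)h\}$. Differentiating the weights of $V$ in (4.6) and applying (4.3) gives $\mathbb EV'(y)^2=O(\tilde h^{-2}(n\tilde h)^{-1})$. Since $h=o(\tilde h)$,

$$\mathbb E\sup_\Lambda|V|\le\mathbb E|V(x)|+\int_\Lambda\mathbb E|V'(y)|\,dy=O\big((n\tilde h)^{-1/2}\big).$$

By (4.6), it follows that

$$\sup_{|y-x|\le h}\lambda^{1/2}|(S_hU-U)(y)|\le C\lambda^{1/2}\sup_\Lambda|U|=o_P(1).$$

Now (4.7) and the continuity of $B_{as}$ show that $\beta_n(x+uh)$ and $\beta_n^*(x+uh)$ converge to $B_{as}(x)$ uniformly in $|u|\le1$, the latter in probability.

Next, for any sequence of processes $X$ satisfying (4.9), put

$$M_n(u)=\lambda^{-1/2}\sum_tK\Big(\frac{x-t/n}{h}+u\Big)X_t.$$

Lemma 4.4 with $G=\sum_i\alpha_iK(\cdot+u_i)$ and the Cramér–Wold device give the required finite-dimensional limits. The weights of $M_n(u)-M_n(v)$ are $O(\lambda^{-1/2}|u-v|)$, and $O(\lambda)$ of them are nonzero. Hence (4.2) yields

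$$\mathbb E\big(M_n(u)-M_n(v)\big)^2\le C(u-v)^2.$$

A sequence of continuous processes that satisfies this inequality and is tight at one point is tight in $C[-1,1]$ [Billingsley (1968), Theorem 12.3]. So $M_n$ converges weakly to the stated Gaussian process.

Taking $X=Z$ proves the first assertion. For the second, take $X=Z^*$ along the subsequences of the preceding proof, chosen so that the uniform convergence of $\beta_n^*$ is also almost sure. ∎
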